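# Optimal control of state constrained multistate systems with non-Lipschitz nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive a Fritz John optimality system for state constrained control of the elliptic equation $Ay+\phi(y)=u$, where $\phi$ need be neither monotone nor Lipschitz. The adjoint equation holds in the whole domain, including the critical points of the optimal state $\bar y$. Where $\phi$ is only Hölder continuous with exponent $\theta$, we require a Morrey bound on $(1+|D^2\bar y|)|\nabla\bar y|^{2\theta-2}$. This power is optimal in dimension $n\ge2$. Where $\nabla\bar y$ stays away from zero, $\phi$ may be any locally bounded Borel function, provided the controls lie in $L^r$ with $r>n$. For a class of problems with bounded controls, which allows nowhere differentiable $\phi$, the hypotheses follow from the data.

**Key words.** Optimal control, optimality conditions, state constraints, multistate systems, non-Lipschitz nonlinearities, Morrey spaces.

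**AMS subject classification.** 49K20, 35J61, 47H30.

## 1. Introduction

We study optimality conditions for the equation $Ay+\phi(y)=u$ under convex constraints on the control and on the state. Since $\phi$ is not monotone, a control may have several states or none. Since $\phi$ is not Lipschitz, even the meaning of the linearized equation has to be established.

The control of such ill-posed systems goes back to Lions [13]. Bonnans and Casas [2, Theorem 2] obtained the optimality system with state constraints, for $\phi\in C^1$ and $n\le3$. Later contributions include Casas, Kavian and Puel [5], Fursikov [9], Wang and Wang [20], and Lou and Luan [14]. Recently Vexler [18] proved qualified first order conditions and second order conditions under pointwise control constraints, when the inactive set has positive measure. These works concern differentiable nonlinearities.

For nonsmooth $\phi$, the methods known to us rely on a Lipschitz bound or on monotonicity: see Clarke [8], Barbu [1], Bonnans and Casas [3], and Christof, Clason, Meyer and Walther [7]. Two results are particularly close to ours. Christof [6] proved differentiability of the solution map, and derived the optimality system without state constraints, for the monotone function $\phi(t)=\operatorname{sgn}(t)|t|^\theta$. D. Wachsmuth and G. Wachsmuth [19] showed that $y\mapsto\operatorname{sgn}(y)$ is differentiable from $C^1$ into the dual of a Sobolev space, at functions with a regular zero set.

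Here the hypothesis $\phi\in C^1$ of [2] is replaced by a local balance between the regularity of $\phi$ and the flatness of the optimal state. This condition always holds when $\phi\in C^1$. No one-sided bound on the difference quotients of $\phi$ is needed, and the dimension is arbitrary. The main difficulty lies at the critical points of the state, which always exist because of the Dirichlet condition. For a state of class $C^2$, any positive Hölder exponent suffices where the Hessian has rank at least two. Any exponent above $1/2$ suffices where it has rank one, and $1/2$ does not. We do not cover states that are constant on a set of positive measure at a level where $\phi$ is not differentiable. Such states are allowed in the monotone problems of [6] and [7].

We first show that $y\mapsto\phi(y)$ is Fréchet differentiable at the single point $\bar y$, between spaces of Morrey type. The proof integrates by parts along $\nabla\bar y$, one frequency of $\phi$ at a time, as in van der Corput's lemma for oscillatory integrals. We then follow Halkin's idea [11] of replacing the implicit function theorem by a fixed point theorem. Section 2 contains the setting and an existence result, and section 3 the optimality system. In section 4 we verify the hypothesis in two situations and prove its sharpness.

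## 2. Formulation of the control problem

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be bounded and open, with $C^2$ boundary $\Gamma$. The state equation is

$$Ay+\phi(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\tag{2.1}$$

where $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)+a_0y$. We assume throughout that

$$a_{ij}\text{ is Lipschitz on }\bar\Omega,\qquad \sum_{i,j} a_{ij}\xi_i\xi_j\ge\alpha_0|\xi|^2\ \ (\alpha_0>0),\qquad 0\le a_0\in L^\infty(\Omega),\tag{2.2}$$

$$\phi:\mathbb R\to\mathbb R\text{ is Borel and bounded on bounded sets.}\tag{2.3}$$

We fix a finite exponent $r$ such that

$$r\ge2,\qquad r>n/2,\qquad\text{and } r>n\text{ if }\phi\text{ is not continuous.}\tag{2.4}$$

Set $Y=W^{2,r}(\Omega)\cap W_0^{1,r}(\Omega)$. Then $A$ is an isomorphism from $Y$ onto $L^r(\Omega)$, and the same is true for every exponent in $(1,\infty)$ [10, Theorem 9.15]. The space $Y$ is compactly and densely embedded in $C_0(\Omega)$, the space of continuous functions on $\bar\Omega$ that vanish on $\Gamma$. If $r>n$, it is compactly embedded in $C^1(\bar\Omega)$.

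The remaining data are modelled on [2]. The set $K\subset L^r(\Omega)$ is nonempty, closed and convex. The set $B$ is closed and convex, with nonempty interior, in a Banach space $Z$. The maps $T:C_0(\Omega)\to\mathbb R^m$ and $L:C_0(\Omega)\to Z$ are linear and continuous, and

$$T(Y)=\mathbb R^m,\qquad\overline{L(Y)}=Z.\tag{2.5}$$

Given $a\in\mathbb R^m$, $\sigma\ge2$, $y_d\in L^\sigma(\Omega)$ and $N\ge0$, let

$$J(y,u)=\frac1\sigma\int_\Omega|y-y_d|^\sigma dx+\frac N2\int_\Omega u^2dx .$$

The control problem is

$$\min J(y,u)\quad\text{s.t. (2.1)},\ \ u\in K,\ \ y\in Y,\ \ Ty=a,\ \ Ly\in B.\tag{P}$$

Local solutions are understood in the norm of $Y\times L^r(\Omega)$.

**Remark 1.** The nonlinearities we have in mind include powers $\pm|t-t_1|^\theta$, step functions with jumps of either sign, and the Weierstrass function

$$\phi(t)=\sum_{j\ge0}2^{-j\theta}\cos(2^jt),\qquad0<\theta<1,\tag{2.6}$$

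which is $\theta$-Hölder and nowhere differentiable. □

The following known facts (Marcus and Mizel [15], [16]) allow us to handle discontinuities.

**Lemma 1.** *Let $\psi$ be bounded and Borel, and let $\Psi(t)=\int_0^t\psi$.*

*(i) If $y\in H^1(\Omega)$, then $\nabla y=0$ a.e. on the preimage of any null set, and $\nabla\Psi(y)=\psi(y)\nabla y$.*

*(ii) If $y_k\to y$ in $H^1(\Omega)$, then $\psi(y_k)\to\psi(y)$ in measure on $\{\nabla y\ne0\}$.*

**Proof.** Part (i) is the chain rule of [15]. For (ii), $\Psi(y_k)$ tends to $\Psi(y)$ in $L^2$ and is bounded in $H^1$. Hence $\psi(y_k)\nabla y_k\rightharpoonup\psi(y)\nabla y$ in $L^2$. The same holds with $\psi^2$ in place of $\psi$, and pairing with $\nabla y_k$ gives $\|\psi(y_k)\nabla y_k\|_{L^2}\to\|\psi(y)\nabla y\|_{L^2}$. The convergence is therefore strong, so $(\psi(y_k)-\psi(y))\nabla y\to0$ in $L^2$. □

**Theorem 1.** *Suppose that (P) is feasible and that $\phi$ and $K$ are bounded. Suppose also that either*

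*(i) $\phi$ is continuous, or*

*(ii) $a_0=0$, and there is a constant $u_a>\sup\phi$ such that $u\ge u_a$ for all $u\in K$.*

*Then (P) has a solution.*

**Proof.** A minimizing sequence $(y_k,u_k)$ is bounded in $Y\times L^r(\Omega)$. A subsequence converges weakly to some $(y,u)$, with $y_k\to y$ in $H^1(\Omega)$ and in $C_0(\Omega)$. In case (i), $\phi(y_k)\to\phi(y)$ uniformly. In case (ii), $Ay\ge u_a-\sup\phi>0$, whereas $Ay=0$ a.e. on $\{\nabla y=0\}$. Thus $\nabla y\ne0$ a.e., and Lemma 1 gives $\phi(y_k)\to\phi(y)$ in $L^r(\Omega)$. In both cases $(y,u)$ is feasible, and it is optimal by weak lower semicontinuity. □

## 3. The optimality system

For $\beta>0$, let $P_\beta$ be the Morrey space of functions $g$ on $\Omega$, extended by zero, such that

$$\|g\|_\beta=\sup_{\xi\in\mathbb R^n,\ 0<\rho\le1}\ \rho^{2-n-\beta}\int_{B_\rho(\xi)}|g|\,dx<\infty .$$

We say that $\bar y\in Y$ satisfies **hypothesis (H)** if every $x_0\in\bar\Omega$ has a relatively open neighbourhood $U\subset\bar\Omega$ for which one of the following holds.

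**(H1)** $\phi$ is Lipschitz near $\bar y(x_0)$, and differentiable at $\bar y(x)$ for a.e. $x\in U$.

**(H2)** $\phi$ is $\theta$-Hölder near $\bar y(x_0)$ for some $\theta\in(0,1)$, $\nabla\bar y\neq0$ a.e. in $U$, and

$$\mathbf 1_U\,(1+|D^2\bar y|)\,|\nabla\bar y|^{2\theta-2}\in P_\beta\quad\text{for some }\beta>0.\tag{3.1}$$

**(H3)** $|\nabla\bar y|\ge c$ a.e. in $U$, for some $c>0$.

Let $\varrho\in C_c^\infty(\mathbb R)$ be nonnegative with integral one. We write $\phi_\varepsilon(t)=\int\phi(t-\varepsilon s)\varrho(s)\,ds$, and we denote by $I_B$ the indicator function of $B$ in the sense of convex analysis. Our main result is the following.

**Theorem 2.** *Assume (2.2)–(2.5). Let $(\bar y,\bar u)$ be a local solution of (P) such that $\bar y$ satisfies (H) and*

$$\partial(I_B\circ L)(\bar y)\cap R(T^*)=\{0\}.\tag{3.2}$$

*Then there exist $\bar\alpha\ge0$, $\bar\lambda\in\mathbb R^m$, $\bar\mu\in Z'$ and $\bar p\in L^{r'}(\Omega)$, with $\bar p\in W_0^{1,s}(\Omega)$ for all $s\in(1,2]$ such that $s<n/(n-1)$, satisfying*

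$$\bar\alpha+\|\bar p\|_{W_0^{1,s}(\Omega)}>0,\tag{3.3}$$

$$A^*\bar p+\phi'(\bar y)\bar p=\bar\alpha|\bar y-y_d|^{\sigma-2}(\bar y-y_d)+T^*\bar\lambda+L^*\bar\mu,\tag{3.4}$$

$$\langle\bar\mu,b-L\bar y\rangle\le0\quad\forall b\in B,\tag{3.5}$$

$$\int_\Omega(\bar p+\bar\alpha N\bar u)(v-\bar u)\,dx\ge0\quad\forall v\in K.\tag{3.6}$$

*Equation (3.4) holds in $Y'$, with*

$$\langle\phi'(\bar y)\bar p,z\rangle=\lim_{\varepsilon\to0}\int_\Omega\phi_\varepsilon'(\bar y)\,\bar p\,z\,dx .$$

*This limit exists for every $z\in Y$ and every $\varrho$, and does not depend on $\varrho$.*

**Remark 2.** If $\phi\in C^1$, then (H1) holds everywhere and $\phi'(\bar y)\bar p$ is the usual product. In that case $A^*\bar p$ is a measure, so the restriction $s\le2$, which matters only for $n=1$, can be dropped. Taking $n\le3$ and $r=2$, we recover [2, Theorem 2], where (3.2) is also assumed. □

The proof requires some notation and preliminary results.

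Only the values of $\phi$ near the range of $\bar y$ matter, so we may assume that $\phi$ is bounded. Cover $\bar\Omega$ by finitely many neighbourhoods $U_i$ as in (H). In cases (H1) and (H2), take them so small that the closure of $\bar y(U_i)$ lies in an open interval on which $\phi$ is Lipschitz, respectively Hölder. Let $\{\eta_i\}$ be a smooth partition of unity subordinate to this cover.

Fix $\beta_0\in(0,1)$ not exceeding $2-n/r$ or any of the finitely many exponents occurring in (3.1), and let $0<\beta<\beta_0$. Put $[f]=\|\,|f|^2\|_\beta^{1/2}$. By Hölder's inequality,

$$\|fg\|_\beta\le[f]\,[g],\qquad L^q(\Omega)\subset P_\gamma\ \text{ if }\ 0<\gamma\le2-n/q .$$

We shall also use the following property:

$$|g_k|\le g\in P_{\beta_0}\ \text{ and }\ g_k\to0\text{ in measure}\quad\Longrightarrow\quad\|g_k\|_\beta\to0.\tag{3.7}$$

Indeed, balls of radius $\rho\le\rho_0$ contribute at most $\rho_0^{\beta_0-\beta}\|g\|_{\beta_0}$. The other balls contribute at most $C(\rho_0)\|g_k\|_{L^1}$, which tends to zero.

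Define the Banach spaces

$$E=E_\beta=\{z\in H_0^1(\Omega):[\nabla z]<\infty\},\qquad F=F_\beta=A(E)\subset H^{-1}(\Omega),$$

with norms $\|z\|_E=[\nabla z]$ and $\|Az\|_F=\|z\|_E$.

**Lemma 2.** *The space $E$ is continuously embedded in $C_0(\Omega)$, and*

$$\|\operatorname{div}f+g\|_F\le C\big([f]+\|g\|_\beta\big).\tag{3.8}$$

*In particular $L^r(\Omega)\subset F$ and $Y\subset E$ continuously. Bounded subsets of $L^\infty(\Omega)$ are relatively compact in $F$.*

**Proof.** If $z\in E$ is extended by zero, then $\int_{B_\rho(\xi)}|\nabla z|\le C\rho^{n-1+\beta/2}\|z\|_E$. Morrey's theorem [10, Theorem 7.19] gives the first assertion.

For $g=0$, (3.8) is Campanato's estimate: the solution $z\in H^1_0(\Omega)$ of $Az=\operatorname{div}f$ satisfies $\|\nabla z\|_{L^{2,\lambda}}\le C\|f\|_{L^{2,\lambda}}$ in the Morrey spaces of exponent $0\le\lambda<n$ ([4], [17, Chapter 3]). We use it with $\lambda=n-2+\beta$. If $n=1$, then $P_\beta=L^1(\Omega)$ and the energy estimate suffices.

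Next, $g=\operatorname{div}f$ for $f(x)=c_n\int_\Omega(x-\xi)|x-\xi|^{-n}g(\xi)\,d\xi$. By the Cauchy–Schwarz inequality,

$$|f(x)|^2\le C\int_\Omega|x-\xi|^{2-n-\beta/2}|g(\xi)|\,d\xi\ \int_\Omega|x-\xi|^{\beta/2-n}|g(\xi)|\,d\xi .$$

Summation over dyadic shells bounds the first integral by $C\|g\|_\beta$. For $x\in\Omega$, the second is a convolution of $|g|$ with an integrable kernel, so its $P_\beta$ norm is at most $C\|g\|_\beta$. Thus $[f]\le C\|g\|_\beta$, which proves (3.8).

Finally, $A^{-1}$ maps $L^\infty(\Omega)$ boundedly into $W^{2,2n}(\Omega)$. This space is compactly embedded in $C^1(\bar\Omega)$, whose norm dominates that of $E$. □

For a vector field $X\in L^\infty\cap W^{1,r}$, bounded measurable functions $k,l$, and $z\in E$, set

$$D_X(k,l)z=\operatorname{div}(kzX)-kz\operatorname{div}X-l\,X\cdot\nabla z .$$

The next identity contains no derivative of the nonlinearity and no second derivative of the perturbation.

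**Lemma 3.** *Let $\psi$ be bounded and Borel, $z\in E$, and $k=\int_0^1\psi(\bar y+sz)\,ds$. Then, in the sense of distributions,*

$$\big(\psi(\bar y+z)-\psi(\bar y)\big)\,X\cdot\nabla\bar y=D_X\big(k,\psi(\bar y+z)\big)z .$$

**Proof.** We have $kz=\Psi(\bar y+z)-\Psi(\bar y)\in H^1\cap L^\infty$. By Lemma 1,

$$\nabla(kz)=\big(\psi(\bar y+z)-\psi(\bar y)\big)\nabla\bar y+\psi(\bar y+z)\nabla z .$$

Take the scalar product with $X$ and use the product rule. □

The following estimate deals with the critical points.

**Lemma 4.** *Let $U=U_i$ be of type (H2), with exponent $\theta$, and let $\eta=\eta_i$. There is a function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, having the following property. If $|\psi|\le\delta\le1$ and $|\psi(s)-\psi(t)|\le|s-t|^\theta$ on $\mathbb R$, then*

$$\big\|\eta\big(\psi(\bar y+z)-\psi(\bar y)\big)\big\|_F\le\omega(\delta)\|z\|_E\qquad\forall z\in E.$$

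**Proof.** Let $\varepsilon_j=2^{-j}$ and $\delta_j=\min(\delta,\varepsilon_j^\theta)$. Put $\psi^0=\psi_{\varepsilon_0}$, and $\psi^j=\psi_{\varepsilon_j}-\psi_{\varepsilon_{j-1}}$ for $j\ge1$. Then $\psi=\sum_j\psi^j$ uniformly, and

$$|\psi^j|\le C\delta_j,\qquad|(\psi^j)'|\le C\delta_j/\varepsilon_j .$$

Define $W_j=(|\nabla\bar y|^2+\varepsilon_j)^{-1}$ and $X_j=\eta W_j\nabla\bar y$. The field $X_j$ belongs to $L^\infty\cap W^{1,r}$, is supported in $U$, and satisfies

$$\eta=X_j\cdot\nabla\bar y+\eta\,\varepsilon_jW_j,\qquad|X_j|\le W_j^{1/2},\qquad|\operatorname{div}X_j|\le C\big(W_j^{1/2}+|D^2\bar y|\,W_j\big).$$

Write $y=\bar y+z$. By Lemma 3, with functions $k_j$ such that $|k_j|\le C\delta_j$,

$$\eta\big(\psi^j(y)-\psi^j(\bar y)\big)=D_{X_j}\big(k_j,\psi^j(y)\big)z+\eta\,\varepsilon_jW_j\big(\psi^j(y)-\psi^j(\bar y)\big).\tag{3.9}$$

The last term is bounded by $C\eta\,\delta_jW_j|z|$. Set

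$$w_\delta=\mathbf 1_U\sum_j\delta_jW_j,\qquad b_\delta=\mathbf 1_U\sum_j\delta_jW_j^{1/2}.$$

Every partial sum over $j$ of (3.9) then has the form $\operatorname{div}f+g$, with

$$|f|\le Cb_\delta|z|,\qquad|g|\le C\big((1+|D^2\bar y|)w_\delta+b_\delta\big)|z|+Cb_\delta|\nabla z| .$$

Since $\sum_j\delta_j\le C$, the Cauchy–Schwarz inequality gives $b_\delta^2\le Cw_\delta$. Let $e(\delta)=\|(1+|D^2\bar y|)w_\delta\|_\beta$. By Lemma 2, the $F$ norm of each partial sum is at most $C(e(\delta)+e(\delta)^{1/2})\|z\|_E$. The partial sums converge in $L^\infty$, hence in $F$, so the same bound holds for their limit.

It remains to show that $e(\delta)\to0$. Splitting the series at $\varepsilon_j=|\nabla\bar y|^2$, we find, a.e. in $U$,

$$w_\delta\le\sum_j\frac{\varepsilon_j^\theta}{|\nabla\bar y|^2+\varepsilon_j}\le C|\nabla\bar y|^{2\theta-2}.$$

Dominated convergence for series shows that $w_\delta\to0$ a.e. as $\delta\to0$. The conclusion follows from (3.1) and (3.7). □

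We can now linearize the state equation.

**Theorem 3.** *Let $\bar y\in Y$ satisfy (H), and let $0<\beta<\beta_0$. As $\varepsilon\to0$, the operators $z\mapsto\phi_\varepsilon'(\bar y)z$ converge in the norm of $\mathcal L(E,F)$ to a compact operator $V$, and*

$$\|\phi(\bar y+z)-\phi(\bar y)-Vz\|_F=o(\|z\|_E).\tag{3.10}$$

*In particular, $V$ does not depend on $\varrho$.*

**Proof.** Each operator $z\mapsto\phi'_\varepsilon(\bar y)z$ is compact by Lemma 2, so a norm limit is compact. It suffices to prove the convergence and (3.10) after multiplication by each $\eta=\eta_i$. We denote the corresponding limit by $V_\eta$.

*Case (H1).* Put $V_\eta z=\eta\phi'(\bar y)z$. For small $\varepsilon$, the functions $\eta\phi_\varepsilon'(\bar y)$ are uniformly bounded, and they converge a.e. to $\eta\phi'(\bar y)$. The same is true of the difference quotients $\eta(\phi(\bar y+z)-\phi(\bar y))/z$, defined as $\eta\phi'(\bar y)$ where $z=0$, along any sequence $z\to0$ in $E$. Both convergences thus hold in $L^r$. This is enough, because $\|gz\|_F\le C\|g\|_{L^r}\|z\|_E$.

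*Case (H2).* We may modify $\phi$ away from the closure of $\bar y(U)$ so that it is bounded and $\theta$-Hölder on $\mathbb R$. The functions $\phi-\phi_\varepsilon$ then have bounded Hölder constants and tend uniformly to zero. Lemma 4 yields numbers $\omega_\varepsilon\to0$ such that

$$\big\|\eta\big((\phi-\phi_\varepsilon)(\bar y+z)-(\phi-\phi_\varepsilon)(\bar y)\big)\big\|_F\le\omega_\varepsilon\|z\|_E.\tag{3.11}$$

The map $z\mapsto\eta\phi_\varepsilon(\bar y+z)$ is Fréchet differentiable from $E$ to $F$. Apply (3.11) to $tz$ with two parameters $\varepsilon,\varepsilon'$, subtract, divide by $t$, and let $t\to0$. This gives

$$\|\eta(\phi_\varepsilon'-\phi_{\varepsilon'}')(\bar y)z\|_F\le(\omega_\varepsilon+\omega_{\varepsilon'})\|z\|_E .$$

Hence $\eta\phi_\varepsilon'(\bar y)$ converges to an operator $V_\eta$, and lies within distance $\omega_\varepsilon$ of it. Using (3.11) again, we obtain

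$$\limsup_{z\to0}\frac{\|\eta(\phi(\bar y+z)-\phi(\bar y))-V_\eta z\|_F}{\|z\|_E}\le2\omega_\varepsilon ,$$

and we let $\varepsilon\to0$.

*Case (H3).* Take $X=\eta\nabla\bar y/\max(|\nabla\bar y|,c)^2$. Then $X\in L^\infty\cap W^{1,r}$ and $X\cdot\nabla\bar y=\eta$. By Lemma 2,

$$\|D_X(k,l)\|_{\mathcal L(E,F)}\le C\big([kX]+\|k\operatorname{div}X\|_\beta+[lX]\big).$$

By (3.7), this norm tends to zero when $k$ and $l$ stay bounded and tend to zero in measure on $U$.

Put $V_\eta=D_X(\phi(\bar y),\phi(\bar y))$. The product rule and Lemma 3 give

$$\eta\phi_\varepsilon'(\bar y)z=D_X\big(\phi_\varepsilon(\bar y),\phi_\varepsilon(\bar y)\big)z,\qquad\eta\big(\phi(\bar y+z)-\phi(\bar y)\big)=D_X\big(k_z,\phi(\bar y+z)\big)z,$$

where $k_z=\int_0^1\phi(\bar y+sz)\,ds$. By Lemma 1(i), $\bar y(x)$ is a Lebesgue point of $\phi$ for a.e. $x\in U$. Therefore $\phi_\varepsilon(\bar y)$ and $k_z$ tend to $\phi(\bar y)$ in measure on $U$, as $\varepsilon\to0$ and as $z\to0$ in $E$ respectively. By Lemma 1(ii), so does $\phi(\bar y+z)$. Both assertions follow. □

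The fixed point argument needs a continuous map. When $\phi$ is discontinuous, we use the following substitute for $\phi(\bar y+z)$.

**Lemma 5.** *On a small ball around $0$ in $E$ there is a map $\Phi$, bounded in $L^\infty(\Omega)$ and continuous into $L^r(\Omega)$, such that*

$$\|\Phi(z)-\phi(\bar y+z)\|_F\le C\|z\|_E^2,$$

*and such that $\Phi(z)=\phi(\bar y+z)$ whenever $z$ is sufficiently small in $Y$.*

**Proof.** If $\phi$ is continuous, take $\Phi(z)=\phi(\bar y+z)$. Otherwise $r>n$. Let $\eta^*$ be the sum of the $\eta_i$ of type (H3), and let $c$ be a common lower bound for $|\nabla\bar y|$ on the corresponding sets $U_i$. With $\chi(\xi)=\min(1,2|\xi|/c)$, put

$$\Phi(z)=(1-\eta^*)\,\phi(\bar y+z)+\eta^*\chi(\nabla\bar y+\nabla z)\,\phi(\bar y+z).$$

For small $z$, the first term involves $\phi$ only on intervals where it is continuous. The second term is continuous in measure, by Lemma 1(ii) and because $\chi(0)=0$. Both terms are bounded, so $\Phi$ is continuous into $L^r$.

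The functions $\Phi(z)$ and $\phi(\bar y+z)$ differ only where $|\nabla z|>c/2$. Their difference is thus bounded by $C|\nabla z|^2$, and (3.8) gives the estimate. The difference vanishes when $z$ is small in $Y\subset C^1(\bar\Omega)$. □

**Proof of Theorem 2.** Let $\mathcal R(z)=\Phi(z)-\phi(\bar y)-Vz$. By Lemmas 2 and 5 and Theorem 3, $\mathcal R$ is continuous on a small ball of $E$, has relatively compact range in $F$, and satisfies $\|\mathcal R(z)\|_F=o(\|z\|_E)$.

Let $j$ be the derivative of $J$ at $(\bar y,\bar u)$. Put $G=F\times\mathbb R^m$ and

$$\mathcal A(z,v)=(Az+Vz-v,\ Tz)\in G.$$

Since $V$ is compact, $\mathcal A(\cdot,0)$ is a Fredholm operator. Its range $G_0$ is closed and has a finite dimensional complement $G_1$, and there is a bounded linear right inverse $S:G_0\to E$. Consider the convex subset of $\mathbb R\times Z\times G$ given by

$$\mathcal S=\big\{\big(j(z,v)+\tau,\ L(\bar y+z)-b,\ \mathcal A(z,v)\big):\ z\in E,\ v\in K-\bar u,\ \tau>0,\ b\in\operatorname{int}B\big\}.$$

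*Step 1: the origin is not interior to $\mathcal S$.* Suppose that it is. Choose a simplex in $G_1$, of full dimension $d\ge0$ and with barycentre $0$, whose vertices $h_0,\dots,h_d$ satisfy $(0,0,h_i)\in\mathcal S$. There are then $z_i\in E$ and $v_i\in K-\bar u$ with

$$j(z_i,v_i)<0,\qquad L(\bar y+z_i)\in\operatorname{int}B,\qquad\mathcal A(z_i,v_i)=h_i .$$

For $h=h'+h''\in G_0\oplus G_1$, let $\gamma_i(h)$ be the barycentric coordinates of $h''$, and set

$$z(h)=Sh'+\sum_i\gamma_i(h)z_i,\qquad v(h)=\sum_i\gamma_i(h)v_i .$$

These maps are affine and continuous, and $\mathcal A(z(h),v(h))=h$. There are $\rho_0,c_0>0$ such that, for $\|h\|\le\rho_0$,

$$v(h)\in K-\bar u,\qquad L(\bar y+z(h))\in B,\qquad j(z(h),v(h))\le-c_0 .$$

For small $t>0$, the map $h\mapsto(-t^{-1}\mathcal R(tz(h)),\,0)$ sends this ball into itself. It is continuous and has relatively compact range. By Schauder's theorem it has a fixed point $h^t$. With $z^t=tz(h^t)$ and $v^t=tv(h^t)$, the fixed point equation reads

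$$Az^t+\Phi(z^t)-\phi(\bar y)=v^t,\qquad Tz^t=0 .$$

As $t\to0$, we have $z^t\to0$ in $E$. Hence $Az^t\to0$ in $L^r$, which means that $z^t\in Y$ and $z^t\to0$ in $Y$. By Lemma 5, the pair $(\bar y+z^t,\bar u+v^t)$ solves (2.1) for small $t$. It is feasible because $K$ and $B$ are convex. Its cost is at most $J(\bar y,\bar u)-c_0t+o(t)$, contrary to local optimality.

*Step 2: separation.* Take $v=0$, $z=Sh'$ with $h'\in G_0$ small, $\tau$ near $1$, and $b$ near a fixed interior point of $B$. This shows that $\mathcal S$ contains a nonempty relatively open subset of $\mathbb R\times Z\times G_0$, which is a closed subspace of finite codimension. The affine hull of $\mathcal S$ is therefore a closed linear subspace, and $\mathcal S$ has nonempty interior in it.

If this subspace is proper, we take a nonzero continuous functional vanishing on it. Otherwise we separate $0$ from $\operatorname{int}\mathcal S$, using Step 1. In both cases we obtain $(\bar\alpha,\bar\mu,\pi,\bar\lambda)\ne0$, with $\pi\in F'$, such that

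$$\bar\alpha\big(j(z,v)+\tau\big)+\langle\bar\mu,L(\bar y+z)-b\rangle-\langle\pi,Az+Vz-v\rangle+\bar\lambda\cdot Tz\ge0 .$$

By continuity this holds for all $z\in E$, $v\in K-\bar u$, $\tau\ge0$ and $b\in B$.

Let $\bar p\in L^{r'}(\Omega)$ represent the restriction of $\pi$ to $L^r(\Omega)$. Varying $\tau$, $b$, $v$ and $z$ one at a time gives $\bar\alpha\ge0$, (3.5), (3.6), and

$$\langle\pi,Az+Vz\rangle=\langle\zeta,z\rangle\qquad\forall z\in E,\tag{3.12}$$

where $\zeta\in C_0(\Omega)'$ is the right-hand side of (3.4). By Theorem 3,

$$\langle\pi,Vz\rangle=\lim_{\varepsilon\to0}\int_\Omega\phi_\varepsilon'(\bar y)\,\bar p\,z\,dx\qquad\forall z\in E.\tag{3.13}$$

Restricting (3.12) to $Y$ yields (3.4).

*Step 3: nontriviality.* Suppose that $\bar\alpha=0$ and $\bar p=0$. By (3.4) and the density of $Y$ in $C_0(\Omega)$, we have $T^*\bar\lambda+L^*\bar\mu=0$. By (3.5), $L^*\bar\mu\in\partial(I_B\circ L)(\bar y)$, so (3.2) shows that both terms vanish. By (2.5), $\bar\lambda=0$ and $\bar\mu=0$. Now (3.12) and (3.13) give $\langle\pi,Az\rangle=0$ for all $z\in E$. Thus $\pi=0$, a contradiction.

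*Step 4: regularity of $\bar p$.* Let $s$ be as in the statement and let $q=s'$, so that $q\ge2$ and $q>n$. Put $\beta'=\min(\beta,2-2n/q)$. By Lemma 2, $W^{-1,q}(\Omega)\subset F_{\beta'}$.

Theorem 3 applies with both $\beta$ and $\beta'$, and the two limit operators agree on $E_\beta$. Choose $\varepsilon$ so that $V_1=V-\phi_\varepsilon'(\bar y)$ has norm at most $1/2$ for both exponents. For $f\in C_c^\infty(\Omega)$, a Neumann series gives $z\in E_\beta$ with

$$(A+V_1)z=f,\qquad\|z\|_{E_{\beta'}}\le2\|f\|_{F_{\beta'}} .$$

By (3.12),

$$\Big|\int_\Omega\bar pf\,dx\Big|=\big|\langle\zeta-\phi_\varepsilon'(\bar y)\bar p,\ z\rangle\big|\le C\|z\|_\infty\le C\|f\|_{W^{-1,q}(\Omega)} .$$

Hence $\bar p\in W_0^{1,s}(\Omega)$ by duality. Together with Step 3, this proves (3.3). □

**Remark 3.** Identity (3.12) also shows that $\int_\Omega\bar pf\,dx=\langle\zeta,z\rangle$ whenever $z\in E$ and $Az+Vz=f\in L^r(\Omega)$. Since $A+V$ is Fredholm, this determines $\bar p$ from $\zeta$ up to a finite dimensional space, as in the smooth case. If there are no state constraints and $A+V$ is injective, then $A+V$ is onto, and (3.12) forces $\bar\alpha>0$. □

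## 4. Applications

We verify (H) first from the Hessian of the state, and then from the data of the problem. The last example shows that the exponents cannot be improved.

### Example 1: critical points with nonzero Hessian

**Theorem 4.** *Let $\bar y\in Y\cap C^1(\bar\Omega)$. Suppose that at each critical point $x_0\in\bar\Omega$ of $\bar y$, either $\phi$ is $C^1$ near $\bar y(x_0)$, or else $x_0\in\Omega$, $\bar y$ is $C^2$ near $x_0$, and one of the following holds:*

*(i) $D^2\bar y(x_0)$ has rank at least two, and $\phi$ is $\theta$-Hölder near $\bar y(x_0)$ for some $\theta\in(0,1)$;*

*(ii) $D^2\bar y(x_0)$ has rank one, and $\phi$ is $\theta$-Hölder near $\bar y(x_0)$ for some $\theta\in(1/2,1)$.*

*Then $\bar y$ satisfies (H).*

**Proof.** Condition (H3) holds at noncritical points, and (H1) holds where $\phi$ is $C^1$. Let $k=2$ in case (i) and $k=1$ in case (ii). Some $k$ components of $\nabla\bar y$ have independent differentials at $x_0$. They form the first block $\xi'\in\mathbb R^k$ of a local $C^1$ coordinate system. Since $|\nabla\bar y|\ge|\xi'|$ and $2-2\theta<k$, there is a neighbourhood $U$ of $x_0$ such that

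$$\int_{U\cap B_\rho(x)}|\nabla\bar y|^{2\theta-2}\le C\rho^{n-2+2\theta}$$

for all balls $B_\rho(x)$. As $D^2\bar y$ is bounded near $x_0$, this is (3.1). □

### Example 2: bounded controls

An optimal control may be discontinuous, and then the state is not $C^2$. The next lemma needs only a sign and bounds on the right-hand side. Its proof combines Campanato's iteration [4] with a porosity argument of the kind used for free boundaries [12].

**Lemma 6.** *For each $\Lambda>1$ there is $\theta_0(\Lambda)\in[1/2,1)$, depending only on $\Lambda$, $n$, $\alpha_0$ and $\max|a_{ij}|$, with the following properties. First, $\theta_0(\Lambda)\to1/2$ as $\Lambda\to1$. Second, let $\bar y\in Y$, $x_0\in\Omega$ and $c\ne0$ satisfy*

$$1\le(A\bar y-a_0\bar y)/c\le\Lambda\quad\text{a.e. near }x_0,\qquad\nabla\bar y(x_0)=0 .$$

*Then, for every $\theta\in(\theta_0(\Lambda),1)$, there is a neighbourhood $U$ of $x_0$ in which $\nabla\bar y\ne0$ a.e. and (3.1) holds.*

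**Proof.** Put $y=\bar y/c$ and $h=Ay-a_0y$. By local regularity, $y$ belongs to $W^{2,q}$ near $x_0$ for all $q<\infty$. In particular it is $C^1$ there. In this proof, $C$ depends only on $n$, $\alpha_0$ and $\max|a_{ij}|$, while $C'$ may depend on all the data. For a ball or cube $D$, let $\|g\|_D=(|D|^{-1}\int_D|g|^{2n})^{1/(2n)}$.

*Step 1: the gradient is nearly affine.* On a ball $D=B_\rho(\xi)$ near $x_0$,

$$-\sum_{i,j}a_{ij}(\xi)\partial_{ij}y=h+e,\qquad|e|\le C'(|\nabla y|+\rho|D^2y|).\tag{4.1}$$

Thus $\|e\|_D\le C'(\sup_D|\nabla y|+\rho^{1/2})$. Since $\nabla y(x_0)=0$, this is as small as we wish for all $D\subset B_{2\rho_1}(x_0)$, provided $\rho_1$ is small. In particular, we may assume $\|e\|_D\le\Lambda-1$.

Let $v$ solve $-\sum a_{ij}(\xi)\partial_{ij}v=h-1+e$ in $D$, with $v=0$ on $\partial D$. The Calderón–Zygmund estimate gives $\|D^2v\|_D\le C(\Lambda-1)$. The entries of $D^2(y-v)$ solve a homogeneous equation with constant coefficients, so they satisfy the interior gradient estimate. Let $O(\rho)$ be the minimum of $\|D^2y-M\|_{B_\rho(\xi)}$ over constant matrices $M$. We obtain

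$$O(\tau\rho)\le C\tau\,O(\rho)+C\tau^{-1/2}(\Lambda-1),\qquad0<\tau\le1/2 .$$

Fix $\tau$ with $C\tau\le1/2$ and iterate from $\rho=\rho_1$. It follows that $O(\rho)\le C(\Lambda-1)$ for all small $\rho$, uniformly in $\xi\in B_{\rho_1}(x_0)$.

Let $Q$ be a closed cube of side $\ell$ in a sufficiently small neighbourhood of $x_0$, and let $M_Q$ be the mean of $D^2y$ over $Q$. Comparison with the circumscribed ball gives $\|D^2y-M_Q\|_Q\le C(\Lambda-1)$. Averaging (4.1) over $Q$ gives $|M_Q|\ge1/C$, because $h\ge1$ and $e$ is small in the mean. Morrey's inequality now yields, for $x,x'\in Q$,

$$|\nabla y(x)-\nabla y(x')-M_Q(x-x')|\le C(\Lambda-1)\,|M_Q|\,(\ell|x-x'|)^{1/2}.\tag{4.2}$$

*Step 2: counting subcubes.* Let $S_\delta=\{|\nabla y|\le\delta\}$. Call $\kappa\in(0,1)$ admissible if there are an integer $k\ge2$ and $c_1>0$ with the following property: for each cube $Q$ as above and each $\delta\le c_1\ell$, the set $S_\delta$ meets at most $k^{n-\kappa}$ of the $k^n$ congruent subcubes of $Q$.

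For every $\Lambda$, some $\kappa$ is admissible. Indeed, the divergence theorem provides $x_1\in Q$ with $|\nabla y(x_1)|\ge|M_Q|\ell/C$. By (4.2), the oscillation of $\nabla y$ on a subcube is at most $C\Lambda|M_Q|\ell k^{-1/2}$. For $k$ large and $c_1$ small, a subcube containing $x_1$ therefore misses $S_\delta$. We can then define $\kappa$ by $k^{n-\kappa}=k^n-1$.

Moreover, any given $\kappa<1$ is admissible when $\Lambda$ is close to $1$. Suppose that $\Lambda-1\le1/k$ and $\delta\le\ell/k$. By (4.2) and $|M_Q|\ge1/C$,

$$|M_Q(x-x')|\le C|M_Q|\,\ell/k\qquad\text{for }x,x'\in S_\delta\cap Q .$$

Hence $S_\delta\cap Q$ lies in a slab of width $C\ell/k$, orthogonal to an eigenvector of $M_Q$ whose eigenvalue has largest modulus. This slab meets at most $Ck^{n-1}$ subcubes, and $Ck^{n-1}\le k^{n-\kappa}$ for $k$ large.

We can thus choose an admissible $\kappa=\kappa(\Lambda)$, depending only on the quantities listed in the statement, with $\kappa(\Lambda)\to1$ as $\Lambda\to1$. Put $\theta_0=1-\kappa/2$.

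*Step 3: integration.* Repeat the subdivision as long as the side of the cubes is at least $\delta/c_1$. This gives $|S_\delta\cap Q|\le\ell^n(\delta/(c_1\ell))^\kappa$ for all $\delta>0$. Therefore $\nabla y\ne0$ a.e. in $Q$, and

$$\int_Q|\nabla y|^{-s}\le C'\ell^{n-s}\qquad(0<s<\kappa).$$

If $\theta>\theta_0$, choose $q$ so large that $(2-2\theta)q'<\kappa$ and $n/q<2\theta$. By Hölder's inequality,

$$\int_Q(1+|D^2y|)\,|\nabla y|^{2\theta-2}\le C'\ell^{\,n-2+2\theta-n/q}.$$

This proves (3.1) in a smaller neighbourhood of $x_0$. □

**Theorem 5.** *Let $a_0=0$, $r>n$, and $K\subset\{u:u_a\le u\le u_b\}$, where $u_a<u_b$ are constants. Assume one of the following.*

*(i) For each $t$ near which $\phi$ is not $C^1$, we have $t\ne0$ and $d_t:=\operatorname{dist}(\phi(t),[u_a,u_b])>0$, and $\phi$ is Hölder near $t$ with an exponent larger than $\theta_0(\Lambda)$, for some $\Lambda>1+(u_b-u_a)/d_t$.*

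*(ii) $\phi$ is bounded, $c:=u_a-\sup\phi>0$, and $\phi$ is Hölder on $[t_0,\infty)$ with an exponent larger than $\theta_0(\Lambda)$, where $\Lambda=(u_b-\inf\phi)/c$. Here $t_0>0$ is a constant, defined in the proof, that depends only on $\Omega$, $A$, $c$ and $\Lambda$.*

*Then every feasible state satisfies (H). Consequently, every local solution of (P) that satisfies (3.2) admits multipliers satisfying (3.3)–(3.6).*

**Proof.** A feasible state $\bar y$ belongs to $C^1(\bar\Omega)$, so (H3) holds at its noncritical points. Let $x_0$ be a critical point and let $t=\bar y(x_0)$.

In case (i), if $\phi$ is $C^1$ near $t$, then (H1) holds. Otherwise $x_0\in\Omega$, because $t\ne0$. Given a small $\varepsilon>0$, near $x_0$ the function $A\bar y=\bar u-\phi(\bar y)$ has constant sign, and its modulus lies between $d_t-\varepsilon$ and $d_t+u_b-u_a+\varepsilon$. Lemma 6 gives (H2).

In case (ii), $\bar y$ belongs to $\{y\in Y:c\le Ay\le\Lambda c\}$, which is compact in $C^1(\bar\Omega)$. By the strong maximum principle and Hopf's lemma, each element of this set is positive in $\Omega$ and has no critical point on $\Gamma$. By compactness, the critical values of all these functions have a positive lower bound, which we call $2t_0$. Thus $x_0\in\Omega$ and $t>t_0$, and Lemma 6 again gives (H2). □

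**Remark 4.** Let $\phi$ be the Weierstrass function (2.6), with any $\theta\in(1/2,1)$. If $u_b-u_a$ is fixed and $u_a$ is large, then $\Lambda$ is close to $1$, so Theorem 5(ii) applies. Theorem 1 provides a solution whenever (P) is feasible. Thus the optimality system holds under (3.2), although $\phi'$ exists nowhere. □

### Example 3: sharpness of the exponents

Let $\Omega=B_5(0)$, $A=-\Delta$, $\sigma=2$ and $N=0$. We impose no state constraints: $m=0$, $B=Z=C_0(\Omega)$, and $L$ is the identity. Then (2.5) and (3.2) hold. Take

$$\phi(t)=\max(t-1,0)^\theta .$$

If $\bar y\le1$, then (H1) holds at every point outside $\Sigma=\{\bar y=1\}$.

**Theorem 6.** *In each of the following situations there exist $K$, $y_d$ and a global solution $(\bar y,\bar u)$ of (P), with $\bar y\le1$, for which the conclusion of Theorem 2 is false.*

*(i) $n\ge2$, the exponents $0<\theta<\theta'<1$ are arbitrary, and (3.1) holds in a neighbourhood of $\Sigma$ with $\theta'$ in place of $\theta$.*

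*(ii) $n\ge1$, $\theta=1/2$, $\bar y$ is smooth, and $D^2\bar y$ has rank one on $\Sigma$.*

**Proof.** *Step 1: the state.* For $0<d<1$, let $\mathcal C\subset[0,1]$ be the symmetric Cantor set with ratio $\tau=2^{-1/d}$, which has dimension $d$. On each gap $(s_1,s_2)$ of $\mathcal C$, put

$$w(s)=(s-s_1)^2(s_2-s)^2/(s_2-s_1)^2,$$

and put $w=\operatorname{dist}(\cdot,\mathcal C)^2$ elsewhere. Then $w''$ is bounded and $\{w=0\}=\mathcal C$.

On a gap, $|w'|$ is at least a constant times the distance to the set formed by its endpoints and its midpoint. An interval $I$ of length at most one meets at most $C(|I|\tau^{-j})^d$ gaps of generation $j$ when $\tau^j\le|I|$. It meets a bounded number of gaps of earlier generations. Summing over the gaps, we get

$$\int_I|w'|^{-s}\le C|I|^{1-s}\qquad(0<s<1-d).\tag{4.3}$$

In case (i), choose $\kappa\ne1$ with $2-2\theta'<\kappa<2-2\theta$. Writing $x=(x',x_n)$, set

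$$W(x)=\begin{cases}w(|x|-2),\ \text{ with }d=1-\kappa,&\text{if }\kappa<1,\\ w(|x'|-2)+x_n^2,\ \text{ with }d=2-\kappa,&\text{if }\kappa>1.\end{cases}$$

In case (ii), set $\kappa=1$ and $W(x)=(|x|-2)^2$.

Let $\bar y=\chi(1-W)$ and $\bar u=-\Delta\bar y\in L^\infty(\Omega)$. Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to one near $\{W=0\}$, supported in a small neighbourhood of this set, and radial in case (ii). Then $\bar y\le1$, $\Sigma=\{W=0\}$ and $\phi(\bar y)=0$. In case (ii), $\bar y$ clearly has the stated properties.

In case (i), (4.3) gives $\int_{B_\rho(\xi)}|\nabla\bar y|^{-s}\le C\rho^{n-s}$ for small balls near $\Sigma$ and $0<s<\kappa$. When $\kappa>1$, we use for this the identity $\int_{\mathbb R}(w'^2+4x_n^2)^{-s/2}dx_n=C|w'|^{1-s}$ if $s>1$, and then Hölder's inequality if $s\le1$. The choice $s=2-2\theta'$ gives (3.1) with $\theta'$.

In all cases, $\Sigma$ carries a nonzero positive measure $\nu$, singular with respect to Lebesgue measure, such that $\nu(B_\rho(\xi))\le C\rho^{n-\kappa}$. In case (i) it is the product of the Cantor measure and the uniform measure on a sphere. In case (ii) it is the uniform measure on $\Sigma$.

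*Step 2: a penalty inequality.* Let $K_0=\{u:|u-\bar u|\le1\}$, restricted to radial functions in case (ii). Let $(y,u)$ solve (2.1) with $u\in K_0$. Since $-\Delta y\le u$, the state $y$ is uniformly bounded above. Hence $\phi(y)$ and $\Delta y$ are uniformly bounded, and $y$ is bounded in $C^{1,\gamma}(\bar\Omega)$ for each $\gamma<1$.

In case (ii), $y$ is radial, because $\phi$ is monotone and the state is unique. A radial function with bounded Laplacian has bounded second derivatives, so $\gamma=1$ is allowed. In both cases we can therefore fix $\gamma$ with $\kappa/(1+\gamma)\le1-\theta$.

Suppose that $\xi\in\Sigma$ and $y(\xi)>1+t$, with $t>0$. Let $\rho=c\,t^{1/(1+\gamma)}$, where $c$ is a small constant. Then $y>1+t/2$ on a half of $B_\rho(\xi)$ on which $\nabla y(\xi)\cdot(x-\xi)\ge0$. Take a maximal disjoint family of such balls. The doubled balls cover $\Sigma\cap\{y>1+t\}$. Since only bounded values of $t$ occur,

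$$\nu(\{y>1+t\})\le C\rho^{-\kappa}\,|\{y>1+t/2\}|\le Ct^{\theta-1}\,|\{y>1+t/2\}| .$$

Integration in $t$ gives $\int(y-1)_+\,d\nu\le C\int_\Omega\phi(y)\,dx$.

Let $p_0=(25-|x|^2)/(2n)$, so that $-\Delta p_0=1$. The states $y$ are uniformly Lipschitz and vanish on $\Gamma$, so $p_0$ has a uniform positive lower bound on $\{y>1\}$. Consequently

$$\int(y-\bar y)\,d\nu\le C_0\int_\Omega p_0\,\phi(y)\,dx .\tag{4.4}$$

*Step 3: the control problem.* Let $p_1$ be the Green potential of $\nu$ in $\Omega$. It is bounded because $\kappa<2$, and it is smooth near $\Gamma$, where it vanishes. Hence $p_1\le Cp_0$. Choose $k>0$ so small that $kC_0\le1/2$ and $p:=kp_1-p_0\le-p_0/2$. Set

$$K=\Big\{u\in K_0:\int_\Omega p\,(u-\bar u)\,dx\ge0\Big\},\qquad y_d=\bar y+1 .$$

Let $(y,u)$ be feasible and let $z=y-\bar y$. By (4.4),

$$0\le\int_\Omega p\,(-\Delta z+\phi(y))\,dx=k\int z\,d\nu-\int_\Omega z\,dx+\int_\Omega p\,\phi(y)\,dx\le-\int_\Omega z\,dx .$$

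Therefore $J(y,u)-J(\bar y,\bar u)=\frac12\|z\|_{L^2}^2-\int_\Omega z\,dx\ge0$, and $(\bar y,\bar u)$ is a global solution.

Suppose that the conclusion of Theorem 2 holds, and take $\varrho$ supported in $[0,1]$. Then $\phi_\varepsilon'(\bar y)=0$. Since (3.5) gives $\bar\mu=0$, equation (3.4) gives $\bar p=-\bar\alpha p_0$, and (3.3) gives $\bar\alpha>0$. By (3.6), $\int_\Omega p_0v\,dx=0$ for every bounded $v$, radial in case (ii), such that $\int_\Omega pv\,dx=0$. As $p_0$ and $p$ are radial in case (ii), it follows in both cases that $p_0$ is a multiple of $p$. Then $p_1$ is a multiple of $p_0$, which is impossible because $\nu$ is singular and nonzero. □
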